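# Transformational Equivalence under Blowfish Privacy: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Blowfish privacy relaxes differential privacy by means of a policy graph $G$. The transformational equivalence theorem of Haney, Machanavajjhala and Ding states that the matrix mechanism has the same error on a workload $W$ under $G$ as on a transformed workload $W_G$ under differential privacy. It is stated for each fixed strategy and for the minimum over all strategies, with either Laplace or Gaussian noise.

In this paper, we give a proof of a few lines that uses only orthogonal projections. It covers fixed strategies with both kinds of noise, the Gaussian minimum on all graphs, and the Laplace minimum on trees. The remaining case cannot be proved: we show that the equality of Laplace minima is false on every policy graph with a cycle. We also show that equality is restored on all graphs if the noise may have any scale that ensures privacy.

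## 1 Introduction

Differential privacy [2] protects every property of an individual's record, and the noise this requires can be too large for some applications. Blowfish privacy [8] lets a data owner name the pairs of values that must be indistinguishable. These pairs are the edges of a policy graph $G$.

Designing new mechanisms for each policy would be laborious. Haney, Machanavajjhala and Ding [5] avoid this with a reduction. They multiply a workload $W$ and a strategy $A$ by the incidence matrix $P_G$, obtaining $W_G$ and $A_G$. Their main theorem [5, Theorem 4.3] makes two claims when $P_G$ has a right inverse. First, $\|WA^+\|_F=\|W_GA_G^+\|_F$, so $A$ has the same error under $G$ as $A_G$ has under differential privacy. Second, the minimum errors of the two problems are equal. We simplify the proof of this theorem and determine exactly when it holds.

**Overview of Results.** The first claim follows from one observation: $A$ and $A_G$ have the same column space, and hence the same orthogonal projector. Writing $W=RA$, we get
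$$W_GA_G^+=R\,A_GA_G^+=R\,AA^+=WA^+ .$$

The second claim needs another step, because a strategy $B$ for $W_G$ need not have the form $A_G$. We bring $B$ into that form by an orthogonal projection. A projection cannot increase $L_2$ sensitivity, which settles the Gaussian case. It can increase $L_1$ sensitivity, and the Laplace case is in fact false unless $G$ is a tree. Figure 1 summarizes the outcome.

| Claim | $G$ is a tree | $G$ has a cycle |
|---|---|---|
| Fixed strategy, either noise | true (Thm. 4.1a) | true (Thm. 4.1a) |
| Minimum error, Gaussian | true (Thm. 4.1b) | true (Thm. 4.1b) |
| Minimum error, Laplace | true (Thm. 4.1c) | **false** (Thm. 6.2) |
| Minimum error, Laplace at any private scale | true (Thm. 5.2) | true (Thm. 5.2) |

*Figure 1: The first three rows make up Theorem 4.3 of [5]. The last row repairs the false case.*

**Organization.** We close this section with related work. Section 2 fixes notation, and Section 3 recalls the matrix mechanism under a policy graph. Section 4 proves transformational equivalence, and a reader who wants only the short proof can stop there. Section 5 gives the repaired Laplace statement, and Section 6 gives the counterexamples. One estimate for Section 6 is proved in the appendix.

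**Related Work.** We know of two earlier proofs. The proof in [5] shows that $WA^+$ and $W_GA_G^+$ are both minimum norm solutions of one linear system. It obtains the right inverse of $P_G$ by a rank induction over a spanning tree. It then proves one inequality between the minimum errors and describes the other as similar. That omitted direction is the one which fails for Laplace noise. We retain from [5] the step of cancelling $P_G$ on the right.

The later version [6, Theorem 4.1] treats a fixed strategy and states the matrix identity $W_GA_G^+=WA^+$. Its short derivation uses the reverse order law $(AP_G)^+=P_G^+A^+$. This law holds when $A$ has full column rank, but not for every strategy allowed in [5] (see Greville [4] and Example 4.1). Our argument needs no reverse order law, no comparison of minimization problems and no rank induction, and it covers all strategies.

The matrix mechanism is due to Li et al. [9], and its extended form to Li and Miklau [10]. We view it as a factorization $W=RA$, as in Edmonds et al. [3]. Nikolov and Tang [11] point out that a Gaussian factorization mechanism can be described by its left factor alone, and our projection step is an instance of that idea. Lemma 5.1 expresses the principle behind the sensitivity polytope of Hardt and Talwar [7], which Xiao et al. [14] apply to policy graphs. In Section 6 we fold a graph onto a shortest cycle. This is a known device from the theory of graph retracts [12], and Brenner and Nissim [1] use a similar labeling in a privacy lower bound. We have not found the failure of the Laplace claim noted elsewhere.

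## 2 Background and Notation

The setting is that of [5].

### 2.1 Query Workloads

A database is a vector $x$ of counts, one for each value in a finite domain. A workload is a real matrix $W$ whose rows are queries, and its answer is $Wx$.

**Definition 2.1** (Differential Privacy). Two databases are neighbors if one is obtained from the other by adding a record. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if
$$\Pr[\mathcal M(x)\in S]\le e^\epsilon\Pr[\mathcal M(x')\in S]+\delta$$
for all neighbors $x,x'$ and all measurable sets $S$.

For these neighbors, the $L_p$ sensitivity $\Delta_p(M)$ of a matrix $M$ is the largest $L_p$ norm of a column of $M$.

### 2.2 Extended Matrix Mechanism

The pseudoinverse $M^+$ is the unique matrix such that $MM^+M=M$, $M^+MM^+=M^+$, and both $MM^+$ and $M^+M$ are symmetric [13]. Thus $MM^+$ and $M^+M$ are orthogonal projectors, and $MM^+$ projects onto the column space $\operatorname{col}(M)$.

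**Definition 2.2** (Strategy). A matrix $A$ is a strategy for $W$ if $WA^+A=W$.

Since $AA^+A=A$, it is equivalent to ask that $W=RA$ for some matrix $R$. For any such $R$,
$$WA^+=R\,AA^+,\qquad\text{so}\qquad\|WA^+\|_F\le\|R\|_F, \tag{1}$$
because projecting a row of $R$ cannot lengthen it. Here $\|\cdot\|_F$ is the Frobenius norm.

The matrix mechanism outputs $Wx+WA^+Z$, where $Z$ has independent, centered entries. We index its two versions by $p$:

- For $p=1$, the entries are Laplace with scale $\Delta_1(A)/\epsilon$.
- For $p=2$, they are Gaussian with standard deviation $\Delta_2(A)\sqrt{2\ln(2/\delta)}/\epsilon$.

Put $c_1=2/\epsilon^2$ and $c_2=2\ln(2/\delta)/\epsilon^2$. Summing the variances of the answers gives the total mean squared error
$$\mathrm{ERROR}_{p,A}(W)=c_p\,\Delta_p(A)^2\,\|WA^+\|_F^2. \tag{2}$$
We write $\mathrm{MINERROR}_p(W)$ for the infimum of (2) over all strategies for $W$.

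### 2.3 Blowfish Privacy

A policy graph $G=(V,E)$ is a simple graph on the domain values and, optionally, a vertex $\bot$ that stands for an absent record. As in [5], we take $G$ to be connected, and we assume $E\neq\emptyset$.

**Definition 2.3** (Blowfish Privacy). Two databases are $G$-neighbors if one is obtained from the other by moving a record along an edge of $G$. A move to or from $\bot$ is a deletion or an insertion. Definition 2.1 with these neighbors defines $(\epsilon,\delta,G)$-Blowfish privacy.

If $\bot\notin V$, the database size is a public positive integer, so any one count is determined by the others. Following [5], we eliminate one count, which changes each query by a public constant, and we call its vertex $\bot$. In both cases, databases and queries are then indexed by $V\setminus\{\bot\}$.

## 3 Blowfish Matrix Mechanism

Let $e_v$ be the standard basis vector of a vertex $v\ne\bot$, and set $e_\bot=0$. Orient the edges arbitrarily. The matrix $P_G$ has a column $e_v-e_u$ for each edge $(u,v)$, and we write $M_G=MP_G$. Reversing an edge only negates a column, and affects none of the errors below.

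The differences of $G$-neighbors are exactly the columns of $P_G$ and their negatives. The sensitivity of $A$ under $G$ is therefore $\Delta_p(A_G)$. The Blowfish matrix mechanism scales its noise to this quantity, so its error is
$$\mathrm{ERROR}^G_{p,A}(W)=c_p\,\Delta_p(A_G)^2\,\|WA^+\|_F^2. \tag{3}$$
We write $\mathrm{MINERROR}^G_p(W)$ for the infimum of (3) over all strategies for $W$.

A classical fact shows that the right inverse hypothesis of [5] always holds.

**Lemma 3.1.** *$P_G$ has a right inverse. If $G$ is a tree, then $P_G$ is invertible.*

*Proof.* The signed sum of the columns along a path from $\bot$ to $v$ is $e_v$, so $P_G$ is surjective. If $G$ is a tree, $P_G$ is also square. ∎

## 4 Transformational Equivalence

We can now prove the main theorem.

**Theorem 4.1.** *Let $G$ be a policy graph and $W$ a workload.*

*(a) $A$ is a strategy for $W$ if and only if $A_G$ is a strategy for $W_G$. In that case $WA^+=W_GA_G^+$. In particular, $\|WA^+\|_F=\|W_GA_G^+\|_F$, and*
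$$\mathrm{ERROR}^G_{p,A}(W)=\mathrm{ERROR}_{p,A_G}(W_G)\qquad(p=1,2).$$

*(b) $\mathrm{MINERROR}^G_2(W)=\mathrm{MINERROR}_2(W_G)$.*

*(c) $\mathrm{MINERROR}^G_1(W)\ge\mathrm{MINERROR}_1(W_G)$, with equality if $G$ is a tree.*

*Proof.* (a) Since $P_G$ has a right inverse, $W=RA$ is equivalent to $W_G=RA_G$, and $\operatorname{col}(A_G)=\operatorname{col}(A)$. The two column space projectors therefore coincide, and
$$W_GA_G^+=R\,A_GA_G^+=R\,AA^+=WA^+ .$$
The errors agree by (2) and (3). This also gives "$\ge$" in (b) and (c).

(b) Let $B$ be any strategy for $W_G$. Put $R=W_GB^+$, so that $W_G=RB$, and take $A=R^+W$. Then
$$A_G=(R^+R)\,B .$$
Hence $RA_G=RB=W_G$, and so $RA=W$. By (1), $A$ is a strategy for $W$ with $\|WA^+\|_F\le\|W_GB^+\|_F$. Since $R^+R$ is an orthogonal projector, $\Delta_2(A_G)\le\Delta_2(B)$. Thus $\mathrm{ERROR}^G_{2,A}(W)\le\mathrm{ERROR}_{2,B}(W_G)$.

(c) If $G$ is a tree, every strategy $B$ for $W_G$ equals $A_G$ for $A=BP_G^{-1}$, and (a) applies. ∎

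**Remarks:** Parts (a) and (b) use no property of $P_G$ other than its right inverse. If the minimum for $W_G$ is restricted to strategies of the form $A_G$, then (a) gives equality for both kinds of noise on every graph. The minimum in [5, Definition 2.9] has no such restriction.

The next example shows why the reverse order law cannot replace the argument for (a).

**Example 4.1.** Let $G$ be the path $\bot,1,2$, and let $W=A=(1\;\;0)$. Then
$$P_G=\begin{pmatrix}1&-1\\0&1\end{pmatrix},\qquad (AP_G)^+=\begin{pmatrix}1/2\\-1/2\end{pmatrix}\ne\begin{pmatrix}1\\0\end{pmatrix}=P_G^+A^+ .$$
Nevertheless $W_GA_G^+=WA^+=1$.

## 5 Upper Bounds

The strategy $A=R^+W$ is also useful with Laplace noise, provided the noise scale is not tied to $\Delta_1(A_G)$. We first note that the two problems admit the same additive noise.

**Lemma 5.1.** *Let $Y$ be a random vector whose distribution does not depend on the data. Then $x\mapsto Wx+Y$ is $(\epsilon,\delta,G)$-Blowfish private if and only if $y\mapsto W_Gy+Y$ is $(\epsilon,\delta)$-differentially private.*

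*Proof.* After translating $S$, both conditions say that $\Pr[Y\pm w\in S]\le e^\epsilon\Pr[Y\in S]+\delta$ for every measurable $S$, every column $w$ of $W_G$, and both signs. ∎

**Definition 5.1.** Consider the mechanisms $Wx+WA^+Z$, where $A$ is a strategy for $W$ and $Z$ has independent Laplace entries of any common scale. Let $\mathrm{OPT}(W)$ be the infimum of the error over those that are $(\epsilon,0)$-differentially private. Let $\mathrm{OPT}^G(W)$ be the infimum over those that are $(\epsilon,0,G)$-Blowfish private.

**Theorem 5.2.** *For every policy graph $G$ and workload $W$,*
$$\mathrm{OPT}^G(W)=\mathrm{OPT}(W_G)\le\mathrm{MINERROR}_1(W_G).$$

*Proof.* The inequality holds because the scale $\Delta_1(B)/\epsilon$ gives $(\epsilon,0)$-differential privacy for every strategy $B$ [2, 9].

For the equality, Lemma 5.1 reduces the task to showing that $WA^+$ and $W_GB^+$ range over the same matrices, as $A$ and $B$ range over strategies for $W$ and $W_G$. Theorem 4.1(a) gives one inclusion. For the other, given $B$, again take $R=W_GB^+$ and the strategy $A=R^+W$. We have $A_G=R^+RB$ and $A_GB^+=R^+R$. So $A_G$ has the same column space as the projector $R^+R$, which gives $A_GA_G^+=R^+R$. Therefore
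$$WA^+=W_GA_G^+=R\,A_GA_G^+=RR^+R=W_GB^+.\qquad∎$$

## 6 Error Lower Bounds under Blowfish

We now show that equality in Theorem 4.1(c) cannot be extended to any graph other than a tree. The obstruction is that the columns of $A_G$ must sum to zero around every cycle, while the columns of a general strategy for $W_G$ need not. The following lemma measures the cost of this constraint. Its proof is in Appendix A.

**Lemma 6.1.** *Let $C$ be a real matrix of rank $g-1$ with $g\ge3$ columns. Suppose that the columns sum to zero and that $\Delta_1(C)\le1$. Then the nonzero singular values $s_1,\dots,s_{g-1}$ of $C$ satisfy*
$$\sum_j s_j^{-2}\ge\tfrac98\,(g-1).$$

We apply it to range queries along a shortest cycle.

**Theorem 6.2.** *Suppose that $G$ has a cycle, and let $g$ be the length of a shortest one. There is a workload $W$ with entries in $\{0,1\}$ such that*
$$\mathrm{MINERROR}_1(W_G)\le c_1\,g(g-1)\qquad\text{and}\qquad\mathrm{MINERROR}^G_1(W)\ge\tfrac98\,c_1\,g(g-1).$$

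*Proof.* We first build the workload. Let $v_0,\dots,v_{g-1}$ be a shortest cycle, oriented in this order, and let $f$ be its closing edge $(v_{g-1},v_0)$. Define
$$\rho(v)=\min\{\operatorname{dist}_{G-f}(v_0,v),\;g-1\}.$$
The path $v_0,\dots,v_{g-1}$ is a shortest path in $G-f$, since a shorter one would form a shorter cycle with $f$. Hence $\rho(v_t)=t$ for all $t$. Along any edge other than $f$, the value of $\rho$ changes by at most $1$.

For each pair $1\le i<j\le g$, let $W$ contain the query that counts the set $\{v: i\le\rho(v)<j\}$. If this set contains $\bot$, use its complement instead, which negates the corresponding differences across edges.

Let $D$ consist of the $g$ columns of $W_G$ for the edges $(v_0,v_1),\dots,(v_{g-1},v_0)$. Up to a sign, row $(i,j)$ of $D$ has $1$ in position $i$, $-1$ in position $j$, and zeros elsewhere. With $\mathbf 1$ the all-ones vector,
$$D^TD=gI-\mathbf 1\mathbf 1^T,\qquad\|D\|_F^2=g(g-1). \tag{4}$$

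We next prove the upper bound. Each query depends on $v$ only through $\rho(v)$, so every column of $W_G$ is zero or, up to sign, a column of $D$. Thus $W_G=DB$, where every column of $B$ is zero or a signed standard basis vector. So $B$ is a strategy for $W_G$ with $\Delta_1(B)=1$. By (1) and (4), its error is at most $c_1g(g-1)$.

For the lower bound, let $A$ be any strategy for $W$. We have $A_G\ne0$ because $W_G\ne0$. Rescaling $A$ does not change (3), so assume $\Delta_1(A_G)=1$. Put $R=WA^+$, and let $C$ consist of the columns of $A_G$ on the cycle. Then $C\mathbf 1=0$ and $RC=D$. Since $D$ has rank $g-1$, so does $C$.

The singular value decomposition gives orthonormal families $(y_j)$ and $(z_j)$, for $1\le j\le g-1$, with $Cy_j=s_jz_j$ and $y_j\perp\mathbf 1$. By (4) and Lemma 6.1,
$$\|R\|_F^2\;\ge\;\sum_j\|Rz_j\|_2^2\;=\;\sum_j\frac{\|Dy_j\|_2^2}{s_j^2}\;=\;g\sum_js_j^{-2}\;\ge\;\tfrac98\,g(g-1).$$
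Substituting in (3) completes the proof. ∎

**Example 6.1.** Let $G$ be a triangle, which is bounded differential privacy on three values. With the count of $v_0$ eliminated, the workload asks for $x_1$, $x_2$ and $x_1+x_2$. Since the database size is public, this is the histogram. Here $\mathrm{MINERROR}_1(W_G)\le12/\epsilon^2$, whereas $\mathrm{MINERROR}^G_1(W)\ge13.5/\epsilon^2$.

Theorems 4.1(c) and 6.2 together give a characterization.

**Corollary 6.3.** *$\mathrm{MINERROR}^G_1(W)=\mathrm{MINERROR}_1(W_G)$ holds for every workload $W$ if and only if $G$ is a tree.*

**Remarks:** Transferring lower bounds from differential privacy to Blowfish needs only the inequality "$\ge$", which holds on all graphs. In particular, the singular value bound of [5, Corollary 6.2] is unaffected.

## 7 Conclusions

We derived transformational equivalence from two orthogonal projections. The projector $AA^+$ handles each fixed strategy, and the projector $R^+R$ handles the Gaussian minimum. For Laplace noise scaled to sensitivity, the minimum errors agree for all workloads exactly when the policy graph is a tree. On other graphs the gap comes entirely from the rule that sets the noise scale, and it vanishes once every private scale is allowed.

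## A Omitted Proofs

**Lemma 6.1.** *Let $C$ be a real matrix of rank $g-1$ with $g\ge3$ columns. Suppose that the columns sum to zero and that $\Delta_1(C)\le1$. Then the nonzero singular values $s_1,\dots,s_{g-1}$ of $C$ satisfy*
$$\sum_j s_j^{-2}\ge\tfrac98\,(g-1).$$

*Proof.* First suppose $g\ge4$. Each row $r$ of $C$ sums to zero, so $\|r\|_\infty\le\|r\|_1/2$. Therefore $\|r\|_2^2\le\|r\|_\infty\|r\|_1\le\|r\|_1^2/2$. The sum of the singular values is a matrix norm, and it equals $\|r\|_2$ on a matrix whose only nonzero row is $r$. The triangle inequality gives
$$\sum_js_j\le\sum_r\|r\|_2\le\frac1{\sqrt2}\sum_r\|r\|_1\le\frac g{\sqrt2}.$$
By convexity of $s\mapsto s^{-2}$,
$$\frac1{g-1}\sum_js_j^{-2}\ge\Big(\frac{g-1}{\sum_js_j}\Big)^2\ge2\Big(\frac{g-1}g\Big)^2\ge\frac98 .$$

Now suppose $g=3$. The columns of $C$ are the side vectors of a triangle whose vertices $x,y,z$ have pairwise $L_1$ distances at most $1$. Let $S$ be its Euclidean area. We claim that $S\le1/4$.

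Translate the triangle so that, in every coordinate, the median of the three entries is $0$. Put $\alpha=\|x\|_1$, $\beta=\|y\|_1$ and $\gamma=\|z\|_1$. In each coordinate, any two of the entries have a nonpositive product. Hence $\alpha+\beta=\|x-y\|_1\le1$, and likewise for the other two pairs. It follows that $\alpha\beta$, $\beta\gamma$ and $\gamma\alpha$ are all at most $1/4$.

With two vertices fixed, the area is a convex function of the third, being a multiple of its distance from a line. The point $x$ is a convex combination of the points $\pm\alpha e_i$, so we can replace it by one of them without decreasing the area. Do the same for $y$ and then for $z$. Each vertex now lies on a coordinate axis, and there are two cases.

- Two vertices, say $x$ and $y$, lie on the same axis. The base $xy$ has length at most $\alpha+\beta$ and the height is at most $\gamma$. The area is at most $(\alpha\gamma+\beta\gamma)/2\le1/4$.
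- The three axes are distinct. The area is $\frac12\sqrt{\alpha^2\beta^2+\beta^2\gamma^2+\gamma^2\alpha^2}\le\sqrt3/8<1/4$.

This proves the claim.

Finally, $C^TC$ has eigenvalues $s_1^2,s_2^2,0$, so $s_1^2s_2^2$ is the sum of its three principal $2\times2$ minors. Each minor is the Gram determinant of two sides of the triangle, and equals $(2S)^2$. Thus $s_1s_2=2\sqrt3\,S\le\sqrt3/2$, and
$$s_1^{-2}+s_2^{-2}\ge\frac2{s_1s_2}\ge\frac4{\sqrt3}>\frac94.\qquad∎$$
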